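# The Yarowsky Algorithm Learns without Independence When Its Threshold Is Uniformly Random

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The Yarowsky algorithm [21] trains a classifier on seed labels, labels the examples on which the classifier's confidence exceeds a threshold, and repeats. Its appeal over co-training [6] is that it needs no conditionally independent views. But independence is what explains why co-training arrives at *correct* labels, and no comparably general explanation has been available for the Yarowsky algorithm.

Abney [1] obtained one by assuming precision independence. He later argued [2] that such a property should be derived from something more basic, and showed instead that variants of the algorithm descend on an objective function. That analysis was corrected and extended in [10, 20]. Descent alone, however, says nothing about accuracy: a labeling can be self-consistent and wrong.

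Later accuracy guarantees mostly rest on *expansion*, the assumption that a class has no bottleneck. Balcan, Blum and Yang [5] analyze an iterative algorithm, but assume that its confident predictions are never wrong. Wei et al. [19], Cai et al. [7] and Lang et al. [13] allow wrong seeds. Their bounds concern a classifier that minimizes, or does well on, an objective with a consistency requirement, and they do not show that retraining and relabeling will find one. Guarantees for the iteration itself are known for special models, such as linear classifiers on Gaussian or log-concave mixtures [9, 18].

This paper gives a guarantee for the iteration itself, with no parametric or independence assumption and for a general base learner. We make one change to Yarowsky's outer loop: the confidence threshold is redrawn uniformly at random in each iteration. Unlabeled examples count as uniformly labeled, as Abney proposed. There are three main results.

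First, the algorithm *produces* independence. The final label of an example becomes nearly independent of the example given its cluster, however the seeds' mistakes were arranged (theorem 1). Suppose that the clusters have expansion $\alpha$, that a random feature points to the wrong cluster with probability $\mu$, and that the seeds have advantage $\gamma$. Then a vote over independent runs has error

$$O\left(\frac{\mu\log(1/\mu)}{\alpha^2\gamma}\right).$$

This holds for Abney's base learner DL-1-VS. It also holds, with polynomially many unlabeled examples and supervised learning calls, for any class of rules that can express the clusters (corollaries 2 and 3).

Second, the uniform distribution is the *only* distribution of thresholds that works. Under any other, including any fixed threshold, the algorithm with DL-1-VS fails on an expanding data set with $\mu=0$ (theorem 5).

Third, the error bound is within a factor $O(\alpha^{-1}\log(1/\mu))$ of the best possible for any algorithm. A sequential algorithm removes that factor (theorems 6 and 7).

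The proof builds on ideas from elsewhere. With DL-1-VS and seeds of a single label, our algorithm turns out to be the evolving set process of Morris and Peres [17], which Andersen and Peres [4] used for graph clustering. Our potential function adapts those of [14, 16, 17]. Our first condition on the base learner is a form of multiaccuracy [11, 12]. What is new is the connection to bootstrapping, an analysis that allows competing labels and a base learner that need not be a Markov operator, and the converse.

## 2 The Generic Algorithm

### 2.1 The Randomized Algorithm Y-U

Examples $x$ are drawn from a distribution $P$ on a countable set $X$. A finite corpus is the case in which $P$ is uniform. There are two labels; more are treated at the end of section 2.3.

A labeling is a pair of disjoint sets $Y_1,Y_2\subseteq X$. Following [2], we represent it by the probability it gives to label 1:

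$$\phi(x)=\begin{cases}1 & x\in Y_1\\ 0 & x\in Y_2\\ 1/2 & x \text{ unlabeled.}\end{cases}$$

A *base learner* is a supervised algorithm that is trained on membership in a set $S\subseteq X$ and returns an estimate $h:X\to[0,1]$ of that membership. We train $h_1$ on $Y_1$ and $h_2$ on $Y_2$, and divide the remainder equally between the labels. The predicted probability of label 1 is thus

$$\pi=h_1+\frac{1-h_1-h_2}{2}=\frac{h_1+(1-h_2)}{2}.\tag{1}$$

This is Abney's variable smoothing, stated for an arbitrary learner.

The algorithm, Y-U, appears in table 1. With a fixed $\zeta$, its labeling step is that of the original algorithm, called Y-0 in [2]. All examples share one threshold, and all are relabeled, including the seeds.

> (1) Given: a seed labeling $\phi^{(0)}$ and a number of iterations $T$
>
> (2) For $t=0,\dots,T-1$:
>
> &emsp;(2.1) Train $h_1,h_2$ on $\phi^{(t)}$, and form $\pi$ by equation (1)
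>
> &emsp;(2.2) Draw $\zeta$ uniformly from $[1/2,1)$
>
> &emsp;(2.3) Define $\phi^{(t+1)}$ by $Y_1=\{\pi>\zeta\}$ and $Y_2=\{1-\pi>\zeta\}$

*Table 1: The algorithm Y-U*

The *vote* of $R$ independent runs gives $x$ label 1 if the average of the $R$ values $\phi^{(T)}(x)$ exceeds $1/2$, and label 2 otherwise.

### 2.2 Two Conditions on the Base Learner

Fix a partition of $X$ into finitely many *clusters*, each having a single true label. A class may consist of any number of clusters, and the algorithm does not know them. We write $k(x)$ for the cluster of $x$, $w_k>0$ for the probability of cluster $k$, and $P_k,E_k$ for probability and expectation within it. The symbol $\mathbb E$ denotes expectation over the algorithm's randomness. Let $v(p)=p(1-p)$.

The base learner is **$\nu$-faithful** if, when trained on any set $S$, it returns an $h$ with

$$\sum_k w_k\,|E_kh-P_k(S)|\le\nu.\tag{2}$$

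It is **$\alpha$-cohesive**, where $0<\alpha\le1$, if every $h$ it returns satisfies, on every cluster,

$$E_k[h(1-h)]\ge\alpha\,v(E_kh).\tag{3}$$

The first condition says that the learner preserves the frequency of its training labels within clusters, whether those labels are right or wrong. The second says that it cannot split a cluster while remaining confident everywhere. Section 3 derives the first from reduction of divergence and the second from expansion.

Throughout, $\rho=\sqrt{1-\alpha^2/4}\le e^{-\alpha^2/8}$.

**Theorem 1** *Let the base learner be $\nu$-faithful and $\alpha$-cohesive. For every seed labeling, Y-U satisfies*

$$E_x\left|\,\mathbb E\,\phi^{(T)}(x)-E_{k(x)}\phi^{(0)}\right|\le\rho^T+3T\nu.$$

In words, a label drawn from the final labeling distribution of $x$ is distributed almost like a label drawn from the seed labeling of a fresh example in the same cluster. That is what a conditionally independent second view would supply.

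The seeds have *advantage* $\gamma$ if, in each cluster, the fraction of examples seeded correctly exceeds the fraction seeded wrongly by at least $\gamma$.

**Corollary 1** *If in addition the seeds have advantage $\gamma$, the vote of $R$ runs has expected error at most*

$$\frac4\gamma\left(\rho^T+3T\nu\right)+e^{-R\gamma^2/8}.$$

*For $0<\nu\le1/2$, $T=\lceil8\alpha^{-2}\ln(1/\nu)\rceil$ and $R=\lceil8\gamma^{-2}\ln(1/\nu)\rceil$, this is $O\big(\nu\log(1/\nu)/(\alpha^2\gamma)\big)$.*

### 2.3 A Potential Function

For $0<r\le1$ and $g:X\to[0,1]$, define

$$\psi_r(p)=\min\left\{v(p),\ r\sqrt{v(p)}\right\},\qquad \Psi_{k,r}(g)=\int_0^1\psi_r\big(P_k(g>z)\big)\,dz.$$

The function $\psi_r$ is concave, 1-Lipschitz, symmetric about $1/2$, and at most $r/2$. Also $\psi_1=v$. Symmetry gives $\Psi_{k,r}(1-g)=\Psi_{k,r}(g)$ and, for a labeling,

$$\Psi_{k,r}(\phi)=\tfrac12\psi_r(P_k(Y_1))+\tfrac12\psi_r(P_k(Y_2)).\tag{4}$$

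So $\Psi$ measures how far a labeling is from being constant on a cluster. We need three lemmas.

**Lemma 1** *If $h$ satisfies (3) on cluster $k$, then $\Psi_{k,r}(h)\le\psi_{\rho r}(E_kh)$.*

*Proof.* Let $F(z)=P_k(h>z)$ and $q=E_kh=\int F$, where integrals are over $[0,1]$. Both sides vanish if $q\in\{0,1\}$, so assume otherwise. Since $\int(1-2z)\,dz=0$,

$$\int|F-q|\ \ge\ \int F(z)(1-2z)\,dz\ =\ E_k[h-h^2]\ \ge\ \alpha v(q).$$

Put $a=F/q$, $b=(1-F)/(1-q)$ and $I=\int\sqrt{ab}$. Both $a$ and $b$ integrate to 1, and $a-b=(F-q)/v(q)$. By Cauchy–Schwarz,

$$\alpha\le\int\left|\sqrt a-\sqrt b\right|\left(\sqrt a+\sqrt b\right)\le\sqrt{(2-2I)(2+2I)}.$$

Hence $I\le\rho$, which says that $\int\sqrt{v(F)}\le\rho\sqrt{v(q)}$. Jensen's inequality gives $\int v(F)\le v(q)$. The integral of a minimum is at most the minimum of the integrals, and the lemma follows. □

**Lemma 2** *$\Psi_{k,r}(g)$ is a convex function of $g$.*

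*Proof.* This is the standard convexity of a Choquet integral. A concave Lipschitz function on $[0,1]$ that vanishes at both ends is a nonnegative mixture of the functions $p\mapsto\min(p,a)-pa$, for $0<a<1$. The mixing measure is minus its second derivative. For each such function, with $F(z)=P_k(g>z)$,

$$\int\big(\min(F,a)-aF\big)=\max\{E_k[g\omega]:0\le\omega\le1,\ E_k\omega=a\}-aE_kg.$$

Indeed $E_k[g\omega]=\int E_k[\omega\,1_{g>z}]\,dz\le\int\min(F,a)$, with equality when $\omega$ is placed on the largest values of $g$. The right side is a maximum of linear functions of $g$, so it is convex. □

**Lemma 3** *Let one iteration take $\phi$ to $\phi'$. Condition on $\phi,h_1,h_2$, and put*

$$d_k=\tfrac12\sum_{j=1}^2|E_kh_j-P_k(Y_j)|.$$

*Then $\mathbb E\phi'=\pi$ and $|\mathbb E E_k\phi'-E_k\phi|\le d_k$. If $h_1,h_2$ satisfy (3) on cluster $k$, then also*

$$\mathbb E\,\Psi_{k,r}(\phi')\le\Psi_{k,\rho r}(\phi)+d_k.$$

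*Proof.* The labeling step can be written

$$\phi'=\tfrac12\,1_{\pi>\zeta}+\tfrac12\,1_{\pi\ge1-\zeta}.$$

A fair choice between $\zeta$ and $1-\zeta$ is uniform on $[0,1]$. Therefore $\mathbb E\phi'=\int1_{\pi>z}\,dz=\pi$. Comparing (1) with $E_k\phi=\frac12(P_k(Y_1)+1-P_k(Y_2))$ gives the bound on the means.

For the same reason, $\mathbb E\Psi_{k,r}(\phi')=\Psi_{k,r}(\pi)$. By (1), lemma 2 and lemma 1,

$$\Psi_{k,r}(\pi)\le\tfrac12\Psi_{k,r}(h_1)+\tfrac12\Psi_{k,r}(h_2)\le\tfrac12\psi_{\rho r}(E_kh_1)+\tfrac12\psi_{\rho r}(E_kh_2).$$

By (4) and the Lipschitz property, this is at most $\Psi_{k,\rho r}(\phi)+d_k$. □

*Proof of theorem 1.* Faithfulness gives $\sum_kw_kd_k\le\nu$ in every iteration. Let

$$M_t=\sum_kw_k\Psi_{k,\rho^{T-t}}(\phi^{(t)}).$$

Then $M_0\le\rho^T/2$, and $\mathbb EM_{t+1}\le\mathbb EM_t+\nu$ by lemma 3. For any labeling,

$$E_k|\phi-E_k\phi|\le\int E_k\left|1_{\phi>z}-P_k(\phi>z)\right|dz=2\Psi_{k,1}(\phi).$$

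It follows that

$$\mathbb E\,E_x\left|\phi^{(T)}(x)-E_{k(x)}\phi^{(T)}\right|\le2\,\mathbb EM_T\le\rho^T+2T\nu.$$

Summing the bound on the means in lemma 3 over iterations gives

$$\sum_kw_k\left|\mathbb E E_k\phi^{(T)}-E_k\phi^{(0)}\right|\le T\nu.$$

The theorem follows from these two bounds by the triangle inequality. □

*Proof of corollary 1.* Each $E_k\phi^{(0)}$ lies at least $\gamma/2$ from $1/2$, on the correct side. By Markov's inequality, $\mathbb E\phi^{(T)}(x)$ is within $\gamma/4$ of it, except on a set of probability at most $4(\rho^T+3T\nu)/\gamma$. Outside that set, Hoeffding's inequality bounds the probability of a wrong vote by $e^{-2R(\gamma/4)^2}$. □

With $L$ labels, one runs the algorithm for each label against the rest and predicts the label with the largest average. Suppose that, in each cluster, the correct label's share of seeds exceeds every other label's by $\gamma$. The same proof and a union bound give at most $2L$ times the error bound above.

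### 2.4 A Single Run

When the clusters are the two classes, the vote is not essential. A *completion* of a labeling gives all unlabeled examples the same label, so its set of examples with label 1 is $Y_1$ or $X\setminus Y_2$.

**Theorem 2** *Let the clusters be the classes 1 and 2, and let $w=\min(w_1,w_2)$. Let the base learner be $\nu$-faithful, with $\nu>0$, and satisfy (3) on class 1. Fix $\beta\ge1$, put*

$$\Gamma=E_1\phi^{(0)}-\beta E_2\phi^{(0)},\qquad\varepsilon=\rho^T+3T\nu/w,$$

*and suppose $\varepsilon\le\Gamma/(6\beta)$. With probability at least $\Gamma/2$, the final labeling of Y-U has a completion $S$ with*

$$P_1(S)>1-3\varepsilon/\Gamma\qquad\text{and}\qquad P_1(S)>\beta P_2(S).$$

*If (3) holds on class 2 as well, one may add the conclusion $P_2(S)<3\varepsilon/\Gamma$.*

*The probability rises to $1-\delta$ if each threshold, instead of being drawn at random, is tuned on $\lceil2(w/\nu)^2\ln(4T/\delta)\rceil$ fresh labeled examples of each class.*

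*Proof.* Let $\kappa=\Gamma/(3\varepsilon)\ge2\beta$. With $k$ ranging over the classes on which (3) is assumed, define

$$\Phi_t(\phi)=E_1\phi-\beta E_2\phi-\kappa\sum_k\Psi_{k,\rho^{T-t}}(\phi).$$

Initially $\Phi_0\ge\Gamma-\kappa\rho^T$. Since $d_1+d_2\le\nu/w$, lemma 3 shows that an iteration lowers $\Phi$ by at most $D=(\beta+\kappa)\nu/w$ in expectation over $\zeta$.

The tuned algorithm chooses $\zeta$ to maximize the empirical value of $\Phi_{t+1}$. An empirical distribution function on $n$ points has uniform error above $e$ with probability at most $2\exp(-2ne^2)$ [15]. So with probability $1-\delta$, in all iterations and for all $\zeta$, every $P_k(Y_j)$ is estimated to within $\nu/(2w)$. Then $\Phi_{t+1}$ is estimated to within $D$, and each iteration lowers $\Phi$ by at most $3D$.

Thus $\Phi_T\ge\Gamma-(\beta+\kappa)\varepsilon\ge\Gamma/2$ holds with probability $1-\delta$ for the tuned algorithm, and in expectation for Y-U. Since $\Phi_T\le1$, Y-U has $\Phi_T>0$ with probability at least $\Gamma/2$.

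By (4), $\Phi_T$ of a labeling is the average of $\Phi_T$ over its two completions. Choose a completion $S$ with positive value, and write $a=P_1(S)$ and $b=P_2(S)$. Then $a>\beta b$. Also $a>\kappa a(1-a)$, so $1-a<1/\kappa$. If class 2 is included in the sum, then $1-b\ge a-\beta b>\kappa b(1-b)$, so $b<1/\kappa$. □

The inequality $P_1(S)>\beta P_2(S)$ is a lower bound on precision. So recall approaches 1 while precision is maintained. This is the kind of conclusion for which precision independence was assumed in [1]. It requires no cohesion on class 2 and, unlike [5], it allows confident mistakes.

## 3 Specific Base Learners

### 3.1 Learners That Reduce Divergence

Suppose now that each example comes with a distribution over a countable set of features. In [2] this is the uniform distribution on its $m$ features. A feature may also be compound, such as a random subset of the words in a context, an augmented image, or one of two views. Let $f,g$ be features drawn independently given $x$.

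The data have **expansion** $\alpha\in(0,1]$ if, for every cluster $k$ and set $A$ of features,

$$P_k(f\in A,\ g\notin A)\ge\alpha\,P_k(f\in A)\,P_k(f\notin A).\tag{5}$$

Conditional independence of $m$ features gives $\alpha=1-1/m$. But (5) is much weaker: every finite connected graph of examples and features satisfies it for some $\alpha>0$.

The data have **leakage** $\mu$ if there is a map $c$ from features to clusters with $P(c(f)\ne k(x))\le\mu$.

We consider learners that choose scores $\theta(f)\in[0,1]$ and predict with Abney's mean rule, $h(x)=E[\theta(f)\mid x]$. His objective $K$, normalized and applied to the set $S$, is

$$K(\theta)=-E\big[1_S(x)\ln\theta(f)+(1-1_S(x))\ln(1-\theta(f))\big].$$

A *rule* is a function $s$ from features to $\{-1,1\}$. It is a *cluster rule* if $s(f)$ depends only on $c(f)$. To *tilt* $\theta$ by $s$ is to add $\lambda s(f)$ to its log-odds, for some real $\lambda$.

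**Theorem 3** *Let the data have expansion $\alpha$ and leakage $\mu$. Every learner that uses the mean rule is $\alpha$-cohesive. If its output always has finite $K$, and no tilt by a cluster rule reduces $K$ by more than $2\eta^2$, it is also $(\eta+2\mu)$-faithful.*

*Proof.* The difference between the two sides of (3) is

$$Q(\theta)=(1-\alpha)\,v(E_kh)-\operatorname{Var}_k(h),$$

a concave function of $\theta$. Condition (5) says that $Q(1_A)\ge0$ for all $A$. Since $\theta=\int_0^11_{\theta>z}\,dz$, Jensen's inequality gives $Q(\theta)\ge0$.

For a rule $s$, let $B(s)=E[s(f)(1_S(x)-\theta(f))]$. The logistic loss has second derivative at most $1/4$, so tilting by $s$ changes $K$ by at most

$$-\lambda B(s)+\lambda^2/8.\tag{6}$$

Taking $\lambda=4B(s)$ shows that $B(s)\le\eta$ for every cluster rule.

Now choose signs $\epsilon_k$ so that the left side of (2) equals $E[\epsilon_{k(x)}(1_S(x)-\theta(f))]$. Replacing $k(x)$ by $c(f)$ changes this by at most $2\mu$, and turns it into $B(s)$ for a cluster rule. □

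The choice $\theta(f)=P(S\mid f)$ minimizes $K$ exactly. With it, equation (1) is precisely Abney's DL-1-VS.

**Corollary 2** *Theorem 1 and corollary 1 hold for Y-U/DL-1-VS with $\nu=2\mu$.*

### 3.2 Reduction to Supervised Learning

Compound features are too numerous to tabulate. Suppose instead that we have a finite class $\mathcal C$ of rules containing the cluster rules. With two clusters, this means the target rule, its negation and the constants. Suppose also that we have a supervised learning oracle that minimizes weighted empirical error over $\mathcal C$. The base learner in table 2 is the boosting procedure of [11, 12].

> (0) Given: $S$, $\eta\in(0,1]$ and $n$. Set $\theta\equiv1/2$
>
> (1) Repeat at most $3/\eta^2$ times:
>
> &emsp;(1.1) Draw $n$ fresh pairs $(x,f)$
>
> &emsp;(1.2) Call the oracle to find $s\in\mathcal C$ maximizing the empirical $B(s)$
>
> &emsp;(1.3) If that value is at most $3\eta/4$, stop
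>
> &emsp;(1.4) Tilt $\theta$ by $s$, with $\lambda=2\eta$

*Table 2: A base learner built from a supervised oracle*

**Corollary 3** *Let the data have expansion $\alpha$ and leakage $\mu$, and let the seeds have advantage $\gamma$. Put $N=6RT/\eta^2$ and $n=\lceil32\eta^{-2}\ln(2N|\mathcal C|/\delta)\rceil$. With the learner of table 2, the vote makes at most $N$ oracle calls and uses no labels besides the seeds. Its expected error is at most $\delta$ plus the bound of corollary 1 with $\nu=\eta+2\mu$.*

*Proof.* There are $2RT$ calls to the base learner, hence at most $N$ samples. By Hoeffding's inequality and a union bound, with probability $1-\delta$ every sample estimates every $B(s)$ to within $\eta/4$.

In that event each tilt has $B(s)>\eta/2$, so by (6) it reduces $K$ by at least $\eta^2/2$. As $K$ starts at $\ln2$, the learner stops in step (1.3), with $B(s)\le\eta$ for all $s\in\mathcal C$. By the proof of theorem 3, its output satisfies (2) and (3).

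For the analysis, replace any output that violates (2) by the output of DL-1-VS. Corollary 1 applies to the modified algorithm, which agrees with the actual one with probability $1-\delta$. □

None of these bounds depends on the number of features, and expansion is required only of the population, not of the samples.

### 3.3 A Learner without Features

Cohesion can also come from smoothness of the classifier. Suppose $X$ has a symmetric neighbor relation that never joins different clusters. Suppose too that every subset $A$ of a cluster with $P_k(A)\le1/2$ has outside neighbors of probability at least $aP_k(A)$, where $0<a\le1$. This is the form of expansion used in [7, 19].

Let $\Pi$ consist of the classifiers $h:X\to(0,1)$ whose log-odds differ by at most 1 between neighbors.

**Theorem 4** *A learner that minimizes log loss over $\Pi$ to within $2\eta^2$ is $\eta$-faithful and $(a/8)$-cohesive.*

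*Proof.* Regard each example as its own feature. Then $\Pi$ is closed under tilts by cluster rules, and faithfulness follows as in theorem 3, with $\mu=0$.

For cohesion, let $u=E_k[h(1-h)]$ and let $A$ be the part of cluster $k$ where $h>1/2$. Replacing $h$ by $1-h$ if necessary, assume $P_k(A)\le1/2$. On the outside neighbors of $A$ we have $1/(1+e)\le h\le1/2$, so $h(1-h)>1/6$. Hence $u\ge aP_k(A)/6$. Off $A$ we have $h\le2h(1-h)$. Therefore

$$v(E_kh)\le E_kh\le P_k(A)+2u\le8u/a.\qquad\square$$

## 4 Necessity of the Uniform Threshold

Let the thresholds now be drawn independently from an arbitrary distribution on $[1/2,1)$, and let the base learner be DL-1-VS. A fixed threshold is the case of a point mass.

Call the distribution *sound* if the following holds for every finite connected corpus in which all examples have the same number of features. Whenever more seeds have label 1 than label 2,

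$$\liminf_{T\to\infty}\mathbb E\,\phi^{(T)}(x)>1/2\quad\text{for all }x.$$

This asks only that a single cluster, with no leakage, be voted the label of most of its seeds. The same then holds with the labels exchanged, by symmetry.

**Theorem 5** *A threshold distribution is sound if and only if it is uniform on $[1/2,1)$.*

*Proof.* A finite connected corpus is one cluster with $\mu=0$ and $\alpha>0$. So the uniform distribution is sound by corollary 2.

Conversely, suppose a distribution is sound. Write $\sigma=2\phi-1\in\{+1,0,-1\}$, and call $2\pi(x)-1$ the *score* of $x$. An example receives the sign of its score if the absolute value of the score exceeds $2\zeta-1$, and is otherwise unlabeled. Let $G(u)=\Pr(2\zeta-1<u)$. We must show that $G(u)=u$.

Fix $m\ge3$. Take three blocks of $n$ examples each. Every example has $m-1$ features shared by exactly its own block, and one feature shared by the whole corpus. If $\sigma_i$ is the mean of $\sigma$ on block $i$ and $\bar\sigma$ is its overall mean, the score on block $i$ is

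$$(1-1/m)\,\sigma_i+\bar\sigma/m.$$

The three scores have mean $\bar\sigma$. Solving for the $\sigma_i$ shows that any three rational scores of absolute value at most $1-2/m$ arise from rational $\sigma_i\in[-1,1]$. They therefore arise from a seed labeling, for suitable $n$. After one iteration the labels are constant on blocks, and the process no longer depends on $n$.

Let $A_t$ and $B_t$ be the expected values of $\bar\sigma$ after $t$ iterations from the labelings $(+,0,0)$ and $(-,+,+)$. By soundness, there is a subsequence along which they converge to positive limits $A$ and $B$. By symmetry, the expected value from $(+,-,-)$ is $-B_t$, and from $(+,-,0)$ and $(0,0,0)$ it is zero.

Now choose seeds with rational scores $(u,-u',-e)$, where $0<e<u'<u\le1-2/m$. The first iteration yields $(+,0,0)$ with probability $G(u)-G(u')$ and $(+,-,-)$ with probability $G(e)$. Otherwise it yields $(+,-,0)$ or $(0,0,0)$. Along the subsequence, the expected value of $\bar\sigma$ after $t$ further iterations tends to

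$$A\big(G(u)-G(u')\big)-B\,G(e).\tag{7}$$

Soundness requires (7) to have the sign of $u-u'-e$ whenever that is nonzero.

Take rationals $0<e<a<b\le1-2/m$. Divide $[a,b]$ into $J$ equal intervals $[u',u]$ and sum (7) over them. We find that

$$G(b)-G(a)-J\,\frac BA\,G(e)$$

is positive when $J<(b-a)/e$, and negative when $J>(b-a)/e$. Using the nearest such integers and letting $e\to0$ through the rationals,

$$\frac BA\cdot\frac{G(e)}{e}\ \longrightarrow\ \frac{G(b)-G(a)}{b-a}.$$

The left side does not depend on $a$ or $b$, so $G$ has constant slope between rational points. The limit is finite, so $G(e)\to0$. By monotonicity, $G(u)$ is proportional to $u$ on $(0,1-2/m)$. Since $m$ is arbitrary and $G(u)\to1$ as $u\to1$, we conclude that $G(u)=u$. □

A deterministic schedule, such as the decreasing threshold mentioned in [2], does not help. If its first threshold exceeds $1/2$, seeds with small scores are erased. If it equals $1/2$, all the seeds used above lead to $(+,-,-)$, whichever label has the majority.

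## 5 The Optimal Error

### 5.1 Lower Bounds

**Theorem 6** *Let $0<\alpha\le1$, $0<\gamma\le1/2$ and $\mu>0$. Every algorithm, even one given the seeds and the entire unlabeled distribution, has expected error at least $\min\{1/6,\ \mu/(8\alpha\gamma)\}$ on some data with expansion $\alpha$, leakage $\mu$ and advantage $\gamma$.*

*Proof.* Let $b=\min\{1/3,\ \mu/(4\alpha\gamma)\}$, and use three blocks.

- Block $B$ has probability $b$ and the single feature $f_B$. A fraction $(1+\gamma)/2$ of it is seeded 1, and the rest is seeded 2.
- Block $A$ has probability $4\gamma b$ and is seeded 2. Its examples draw $f_B$ with probability $\alpha$, and otherwise a feature $f_A$.
- The remaining examples, if any, form a correctly seeded cluster with a feature of its own.

One may take $A$ and $B$ to be separate clusters, with labels 2 and 1. Then the expansion is 1, the leakage is $4\gamma b\alpha\le\mu$, and the advantage is $\gamma$.

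One may also take $A\cup B$ to be a single cluster with label 2. Then the leakage is zero and the advantage is $3\gamma/(1+4\gamma)\ge\gamma$. Condition (5) holds because $P_k(f=f_A,\,g=f_B)=\alpha P_k(f=f_A)$.

The algorithm has the same input in both cases, and the true labels differ on $B$. So its expected error is at least $b/2$ in one of them. □

Corollary 2 has $\alpha^2$ where theorem 6 has $\alpha$. For the vote of Y-U, the square is unavoidable.

Take equally likely blocks $(y,i)\in\{\pm1\}\times\mathbb Z_n$, with $n\ge3$, clustered by $y$. An example draws the feature $(y',i')$, where $y'=-y$ with probability $\mu$ and, independently, $i'$ is uniform on $\{i,i+1\}$. The expansion is at least $\alpha=2/n$. Indeed, by concavity of $Q$ it suffices to check nonconstant indicator functions of $i'$, and these give $E_k[h(1-h)]\ge1/(2n)$.

Let the seeds have block means $\sigma=y/4+\cos(2\pi i/n)/2$, so that their advantage is $1/4$. DL-1-VS is linear, so by lemma 3,

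$$\mathbb E\,\sigma^{(T)}=\tfrac14(1-2\mu)^{2T}\,y+\tfrac12\cos^{2T}(\pi/n)\cos(2\pi i/n).$$

For $\mu=\alpha^2$ we have $0\le1-2\mu\le\cos(\pi/n)$. So for every $T\ge1$ the expected vote is wrong wherever $y\cos(2\pi i/n)<-1/2$. For large $n$ this is about a third of the data.

### 5.2 A Sequential Algorithm

The bound of theorem 6 is attained by an algorithm that adds one rule in each iteration and pursues agreement between features, as Abney suggested [2]. Its objective is a relaxed cut in the spirit of [3], which we minimize by the Frank–Wolfe method [8]. An error bound of the same form, under a different notion of expansion, was proved in [7] for a global minimizer, without an algorithm to find it.

In this section rules take values in $\{0,1\}$, and $y(x)$ is the indicator of class 1. We assume only that $\mathcal C$ contains a rule $s^*$ with $P(s^*(f)\ne y(x))\le\mu$. Let $\sigma=2\phi^{(0)}-1$ and $\ell(z)=\sqrt{z^2+\eta^2}$.

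Start with $\theta_0\equiv1/2$. In iteration $t$, choose $s_t\in\mathcal C$ that minimizes, to within $\eta$,

$$E\Big[\big(2\ell'(\theta_t(f)-\theta_t(g))-\alpha\sigma(x)\big)\,s(f)\Big],\tag{8}$$

and let $\theta_{t+1}$ be the average of $s_0,\dots,s_t$. The weights in (8) lie in $[-3,3]$. So one oracle call on $O(\eta^{-2}\log(T|\mathcal C|/\delta))$ fresh examples per iteration suffices, with probability $1-\delta$.

**Theorem 7** *Assume expansion $\alpha$ and advantage $\gamma$. If $T/(1+\ln T)\ge2/\eta^2$, the mean rule for $\theta_T$, thresholded at $1/2$, has error at most $6(\mu+\eta)/(\alpha\gamma)$.*

*Proof.* Let $W(\theta)=E|\theta(f)-\theta(g)|-\alpha E[\sigma(x)\theta(f)]$. On cluster $k$, put $q_k=E_k\theta(f)$. Applying (5) to the level sets of $\theta$,

$$E_k|\theta(f)-\theta(g)|\ge2\alpha\int v\big(P_k(\theta(f)>z)\big)\,dz\ge\alpha E_k|\theta(f)-q_k|.$$

Also $E_k[\sigma\theta]\le q_kE_k\sigma+E_k|\theta(f)-q_k|$. So the cluster contributes at least $-\alpha w_kq_kE_k\sigma$ to $W$. By the definition of advantage,

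$$W(\theta)\ge-\alpha E[\sigma y]+\alpha\gamma\,E|h-y|.$$

On the other hand, $W(s^*)\le-\alpha E[\sigma y]+3\mu$. The error is at most $2E|h-y|$, so it remains to show that $W(\theta_T)\le W(s^*)+3\eta$.

Let $W_\eta$ be $W$ with $\ell$ in place of the absolute value. It is convex, $W\le W_\eta\le W+\eta$, and (8) is its derivative at $\theta_t$ applied to $s$. Put $e_t=W_\eta(\theta_t)-W_\eta(s^*)$. Since $\ell''\le1/\eta$ and $\theta_{t+1}=\theta_t+(s_t-\theta_t)/(t+1)$, convexity and the choice of $s_t$ give

$$e_{t+1}\le e_t+\frac{\eta-e_t}{t+1}+\frac{2}{\eta(t+1)^2}.$$

Multiplying by $t+1$ and summing gives $e_T\le\eta+2(1+\ln T)/(\eta T)\le2\eta$, as required. □

## 6 Conclusion

With a uniformly random threshold, Yarowsky's labeling step neither creates nor destroys expected label mass. A faithful base learner keeps that mass within clusters, and a cohesive one spreads it evenly through them. Systematic mistakes in the seeds thereby become random noise, which a vote removes. Independence is a consequence of the analysis rather than an assumption, and no other threshold distribution gives the same guarantee.

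The results use variable smoothing, and do not cover Yarowsky's original highest-scoring-rule learner. The bounds in terms of leakage are also informative only when a feature nearly determines its cluster, which in text will usually call for compound features. Extending the guarantee to data in which most features are uninformative remains open.
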